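# Bias-variance decompositions beyond the mean: only entropic risk and the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

A clean bias-variance decomposition writes the expected loss as the sum of noise, bias, and variance. Heskes (2025) asked which losses have one and arrived at the $g$-Bregman divergences. That question keeps the expectation fixed. Models are also judged by other summaries of their random loss, such as a quantile, the conditional value at risk, or the worst case, and each summary might have its own family of decomposable losses.

We determine which summaries do. Suppose that a monotone, translation-equivariant summary admits a clean decomposition for even one continuous loss on a path-connected domain. We prove that, on the range of this loss, it equals the entropic risk $\theta^{-1}\log\mathbb E e^{\theta X}$ for some $\theta\in(-\infty,\infty]$. Every such $\theta$ occurs, and no convexity or differentiability is assumed. Among scale-equivariant summaries, only the mean and the worst case remain. The symmetric losses with a clean worst-case decomposition are exactly the metrics of real trees, including the absolute error. Under a mild compactness condition, the asymmetric ones correspond to lattices. In $\mathbb R^d$ they are locally max-divergences on a dense open set, but not always everywhere.

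## 1 Introduction

The bias-variance decomposition for the squared error (Geman et al., 1992) extends to the Kullback-Leibler divergence (Heskes, 1998) and to Bregman divergences in general (Gupta et al., 2022; Pfau, 2025). Heskes (2025) studied the converse and concluded that, up to a change of variables, no other loss decomposes cleanly. In particular, no metric does. Recent work develops the Bregman decomposition in function spaces (Tsuchida and Nielsen, 2026).

All these results concern the *expected* loss. One may instead care about the loss of a typical training run, of the worst five percent of runs, or of the worst member of an ensemble. The conditional value at risk (Rockafellar and Uryasev, 2000) and the tilted, or entropic, risk (Li et al., 2021) are common criteria of this kind. There is no reason to expect the squared error to decompose under them. But is there some other loss that suits the median, say, as Bregman divergences suit the mean? To our knowledge, this has not been asked.

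We show that such a loss exists only for entropic risks, including the mean and the worst case as limits. This family has several known characterizations: through associativity (Nagumo, 1930), time consistency (Kupper and Schachermayer, 2009), and independence under mixing (Blier-Wong et al., 2026). Mu et al. (2024) show that its weighted averages are the monotone statistics that add over independent sums. Each of these results imposes an axiom on all random variables. A clean decomposition constrains only the random variables generated by one unknown loss, possibly on a one-dimensional domain. The main work is to show that this is already enough.

Section 2 specifies the losses and risk measures, and Section 3 defines the decomposition. Section 4 shows that each entropic risk has decomposable losses. Section 5 contains our main theorem, that no other risk measure does. Section 6 describes the losses that belong to the worst case, and Section 7 discusses the assumptions. The longer proofs are in the appendix. None of them relies on the uniqueness theorem of Heskes (2025).

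## 2 Loss Functions and Risk Measures

Labels $t$ and predictions $y$ lie in a path-connected metric space $\mathcal Y$ with more than one point, for example a convex subset of $\mathbb R^d$ or of a normed function space. A *loss* is a continuous function $\ell:\mathcal Y\times\mathcal Y\to\mathbb R_{\ge0}$ with $\ell(t,y)=0$ if and only if $t=y$. Its range $I$ is a nondegenerate interval with smallest element $0$.

All random variables in this paper take finitely many values. Asking for a decomposition only for these makes the uniqueness results stronger.

**Definition 1** *A* risk measure *assigns to each real random variable $X$ a number $\rho[X]$ that depends only on the distribution of $X$, such that*

- *$\rho[X]\le\rho[X']$ whenever $X\le X'$;*
- *$\rho[0]=0$ and $\rho[X+c]=\rho[X]+c$ for every constant $c$.*

These properties imply $|\rho[X]-\rho[X']|\le\max|X-X'|$. We do not require convexity, strict monotonicity, or continuity in the probabilities.

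> **Example 1.** The mean, the minimum, the maximum, quantiles, trimmed means, expectiles, and the conditional value at risk are risk measures. All of them are also *scale-equivariant*: $\rho[cX]=c\rho[X]$ for $c>0$.

## 3 Bias-Variance Decomposition

We take the definition of Heskes (2025) and replace every expectation by $\rho$.

**Definition 2** *A loss $\ell$ is* clean under $\rho$ *if every random label $T$ has a central label $t^*\in\arg\min_y\rho[\ell(T,y)]$, and every random prediction $Y$ has a central prediction $y^*\in\arg\min_t\rho[\ell(t,Y)]$, such that for all independent $T$ and $Y$*

$$
\rho[\ell(T,Y)]=\underbrace{\rho[\ell(T,t^*)]}_{\text{noise}}+\underbrace{\ell(t^*,y^*)}_{\text{bias}}+\underbrace{\rho[\ell(y^*,Y)]}_{\text{variance}}. \tag{1}
$$

We write $\rho_T$ for the risk over $T$ with the prediction held fixed, and similarly $\rho_Y$. The decomposition amounts to two one-sided identities and a Fubini property.

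**Proposition 3** *A loss is clean under $\rho$ if and only if the following hold. For each $Y$ there are $y^*$ and $v$, and for each $T$ there are $t^*$ and $n$, such that*

$$
\rho[\ell(t,Y)]=\ell(t,y^*)+v\quad\text{and}\quad\rho[\ell(T,y)]=n+\ell(t^*,y)\qquad\text{for all }t,y. \tag{2}
$$

*Moreover, for independent $T$ and $Y$,*

$$
\rho[\ell(T,Y)]=\rho_T\big[\rho_Y[\ell(T,Y)]\big]=\rho_Y\big[\rho_T[\ell(T,Y)]\big]. \tag{3}
$$

*The central label and prediction are then unique.*

## 4 Entropic Risk Measures

For real $\theta\neq0$ define

$$
K_\theta[X]=\frac1\theta\log\mathbb E\,e^{\theta X},
$$

and let $K_0[X]=\mathbb EX$ and $K_\infty[X]=\max X$, the largest value that has positive probability. Each $K_\theta$ satisfies (3) for every loss, so only (2) has to be checked. For finite nonzero $\theta$, this is a linear condition on the exponentiated loss.

**Proposition 4** *Let $\theta\ne0$ be finite and $k=e^{\theta\ell}$. The loss $\ell$ is clean under $K_\theta$ if and only if both cones $\{c\,k(\cdot,y):c>0,\ y\in\mathcal Y\}$ and $\{c\,k(t,\cdot):c>0,\ t\in\mathcal Y\}$ are convex. If this holds and $\mathcal Y$ is an open or closed subset of $\mathbb R^d$, then*

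$$
\ell(t,y)=\frac1\theta\log\big(g(t)^\top f(y)\big)\quad\text{for some }f,g:\mathcal Y\to\mathbb R^{d+1}.
$$

The logarithmic divergences of Wong (2018) have this form. The following example is classical: its identity for predictions is due to Sibson (1969) and, in the limiting case, to Shtarkov (1987).

> **Example 2.** On the open probability simplex, take the Rényi divergence of order $\alpha\in(0,\infty)\setminus\{1\}$,
> $$\ell(t,y)=\frac1{\alpha-1}\log\sum_i y_i^\alpha\,t_i^{1-\alpha}.$$
> The positive multiples of the vectors $(y_i^\alpha)_i$ fill the positive orthant, as do those of $(t_i^{1-\alpha})_i$. Hence $\ell$ is clean under $K_{\alpha-1}$, with
> $$y_i^*\propto(\mathbb EY_i^\alpha)^{1/\alpha},\qquad t_i^*\propto(\mathbb ET_i^{1-\alpha})^{1/(1-\alpha)}.$$
> Heskes (2025) meets such normalized power means for the $\alpha$-divergence, where the three terms fail to add up to the expected loss.
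>
> The limit $\alpha\to\infty$ is the *max-divergence* $\max_i(\log y_i-\log t_i)$. It is clean under $K_\infty$, with $y_i^*\propto\max Y_i$ and $t_i^*\propto\min T_i$.

If $\ell$ is clean under $K_\theta$ and $c>0$, then $c\ell$ is clean under $K_{\theta/c}$. So every $\theta\in(-\infty,\infty]$ has a clean loss in every dimension.

## 5 Uniqueness

Throughout this section, $\ell$ is clean under an arbitrary risk measure $\rho$. Let $M_p(x,x')$ be the risk of a variable that equals $x'$ with probability $p$ and $x$ otherwise, and put $h_p(z)=M_p(0,z)$. Then

$$
M_p(x,x')=x+h_p(x'-x)=M_{1-p}(x',x).
$$

The function $h_p$ is nondecreasing and 1-Lipschitz, with $h_p(0)=0$. For $z\ge0$, the value $h_p(z)$ is nondecreasing in $p$. We write $M_p^\theta$ and $h_p^\theta$ for the same objects under $K_\theta$.

Call a real $2\times2$ matrix $(x_{ij})$ *consistent* if, for all $p,q\in[0,1]$,

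$$
\rho[X]=M_q\big(M_p(x_{11},x_{12}),M_p(x_{21},x_{22})\big)=M_p\big(M_q(x_{11},x_{21}),M_q(x_{12},x_{22})\big). \tag{4}
$$

Here $X$ is the entry obtained by choosing, independently, the second row with probability $q$ and the second column with probability $p$. By (3), every matrix $(\ell(t_i,y_j))$ is consistent. Adding a constant or swapping the rows preserves consistency.

The second equality in (4) is the bisymmetry equation of Aczél (1948). We have it only on the matrices that the loss happens to produce. We therefore look for two patterns of equal entries,

$$
\text{the corner }\begin{pmatrix}0&0\\0&z\end{pmatrix}\qquad\text{and the checkerboard }\begin{pmatrix}0&c\\c&0\end{pmatrix}.
$$

For these, $X$ takes only two values. A single such matrix then turns (4) into a functional equation in $p$ and $q$.

**Lemma 5** *Some corner with $z\ne0$ is consistent.*

The corner gives $h_q(h_p(z))=h_{pq}(z)$. This forces $M_p$ either to pick the larger of two nearby values or to depend continuously and strictly monotonically on $p$. In the second case, a fixed-point argument along a path of central labels produces a checkerboard, which identifies the exponential.

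**Lemma 6** *There is a $\theta\in(-\infty,\infty]$ such that, for each $p\in(0,1)$, there is a $\delta_p>0$ with $M_p(x,x')=M_p^\theta(x,x')$ whenever $|x-x'|\le\delta_p$.*

A continuation argument removes the restriction to nearby values.

**Lemma 7** *For this $\theta$ and all $p$, we have $M_p=M_p^\theta$ on $I\times I$.*

It remains to pass from two values to arbitrarily many. We do so by moving the label until two predictions incur the same loss, which reduces the number of values by one.

**Theorem 8** *Suppose that a loss with range $I$ is clean under a risk measure $\rho$. Then there is a unique $\theta\in(-\infty,\infty]$ such that $\rho[X]=K_\theta[X]$ for every $X$ with values in $I$. If the loss is unbounded, then $\rho=K_\theta$.*

The restriction to $I$ reflects that (1) never evaluates $\rho$ on other values.

**Corollary 9** *The mean and the maximum are the only scale-equivariant risk measures under which some loss is clean.*

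Indeed, for any $X$ and all small $c>0$, a translate of $cX$ takes values in $I$. Thus $\rho[X]=K_\theta[cX]/c=K_{c\theta}[X]$, and we can let $c\to0$.

So no loss at all is clean under the median, a nontrivially trimmed mean, an expectile other than the mean, or a quantile or conditional value at risk at a level in $(0,1)$. Nor is additivity over independent sums sufficient: the average of the mean and the maximum is additive, but has no clean loss.

**Corollary 10** *If a clean loss satisfies the triangle inequality, then $\theta=\infty$.*

To see this, let $Y$ be uniform on two points $a\ne b$. We have $\ell(a,Y)\le\ell(a,y^*)+\ell(y^*,Y)$, and by (2) both sides have the same value under $K_\theta$. For finite $\theta$, strict monotonicity forces equality at $Y=a$, so $y^*=a$. The same argument gives $y^*=b$, a contradiction.

## 6 The Worst Case

Corollary 9 leaves one scale-equivariant alternative to the mean. We call a loss *worst-case clean* if it is clean under $K_\infty$, and now ask which losses take the place of the Bregman divergences.

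> **Example 3.** The absolute error on $\mathbb R$ is worst-case clean, with $t^*$ and $y^*$ the midranges:
> $$\max|T-Y|=\max|T-t^*|+|t^*-y^*|+\max|y^*-Y|.$$
> For $T\in\{0,2\}$ and $Y\in\{5,9\}$, this reads $9=1+6+2$.

A *real tree* is a metric space in which any two points are joined by a unique arc, and this arc is isometric to an interval. That Example 3 extends to trees is a familiar property of their centers. The converse below does not assume the triangle inequality.

**Theorem 11** *A symmetric loss $\ell$ is worst-case clean if and only if $(\mathcal Y,\ell)$ is a real tree.*

Together with Corollary 10, this shows that *a metric is clean under some risk measure if and only if it is a real tree metric*. On an interval these are the losses $|g(t)-g(y)|$ with $g$ continuous and strictly increasing, since subintervals must be geodesics. On a domain that contains a simple closed curve there are none. In particular, no risk measure makes the Manhattan or Euclidean distance on $\mathbb R^2$ clean.

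Asymmetric losses are more plentiful. We call a loss *locally proper* if for each $y$ there is an $\eta>0$ such that $\{z:\min(\ell(y,z),\ell(z,y))\le\eta\}$ is compact. By continuity, $\ell(y,z_j)\to0$ or $\ell(z_j,y)\to0$ then implies $z_j\to y$.

If $\ell(t,y)\le\ell(t,z)+\ell(z,y)$ for all $t,y,z$, then

$$
(y,r)\preceq(y',r')\iff\ell(y',y)\le r'-r
$$

is a partial order on $\mathcal Y\times\mathbb R$. Its elements are known as *formal balls* (Edalat and Heckmann, 1998), here with radii of either sign.

**Theorem 12** *A locally proper loss is worst-case clean if and only if it satisfies the triangle inequality and its formal balls form a lattice.*

The triangle inequality, which is impossible for finite $\theta$, is thus compulsory for these losses. Related structures appear in tropical convexity (Develin and Sturmfels, 2004) and in directed tight spans (Willerton, 2013). Haettel (2021) uses lattices with an action of $\mathbb R$ to construct injective metric spaces.

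In finite dimensions, the lattice structure leads to a formula. In analogy with $g$-Bregman divergences, we call

$$
\ell(t,y)=\max_{0\le i\le d}\big(g_i(y)-g_i(t)\big) \tag{5}
$$

a *$g$-max-divergence* on a subset of $\mathbb R^d$. The number of functions is $d+1$, as for the max-divergence on the $d$-dimensional simplex.

**Theorem 13** *Let $\mathcal Y\subseteq\mathbb R^d$ be open, and let $\ell$ be locally proper and worst-case clean. Every point in some dense open subset of $\mathcal Y$ has a neighborhood on which $\ell$ is a $g$-max-divergence. If $d=1$, then $\ell$ is a $g$-max-divergence on all of $\mathcal Y$.*

The proof compares the dimension with the number of terms needed in a maximum, an idea familiar from topological semilattices (Lawson, 1970) and tight spans (Dress, 1984). Exceptional points do occur. The next example specializes a construction of Haettel (2021), the affine version of a lattice, to the face lattice of the cross-polytope.

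> **Example 4.** For $y\in\mathbb R^d$, with positive and negative parts $y^+$ and $y^-$, let
> $$G(y)=(y^+,y^-)-\frac{\|y\|_1}{2d}\mathbf 1\in\mathbb R^{2d},\qquad\ell(t,y)=\max_{1\le i\le2d}\big(G_i(y)-G_i(t)\big).$$
> For $d=1$ this is half the absolute error.

**Proposition 14** *The loss in Example 4 is locally proper and worst-case clean. For $d\ge2$, it is not a $g$-max-divergence on any neighborhood of the origin.*

## 7 Relaxing the Assumptions

Continuity and path-connectedness exclude the zero-one loss from the start. A separate argument shows that changing the risk measure does not help it either.

**Proposition 15** *Let $\ell\ge0$ be defined on pairs from any set with at least two points, and vanish exactly on the diagonal. If $\ell$ is clean under some risk measure, then it has no smallest positive value.*

This rules out the zero-one loss on any set, and every loss on a finite set.

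Local properness is not used in Theorems 8 and 11. Monotonicity of $\rho$ is used throughout, so our results say nothing about criteria such as the mean plus a multiple of the standard deviation.

We also use that both the label and the prediction are random. Heskes (2025) bases his uniqueness argument on the decomposition for a fixed label alone. That identity does not by itself supply (3), and we do not know whether it already forces an entropic risk in finite dimensions.

## 8 Conclusion

A clean bias-variance decomposition restricts the way losses are summarized as severely as it restricts the loss. Even with a free choice of loss, only the one-parameter entropic family is possible. A user who wants an exact decomposition can emphasize large losses with $\theta>0$ or discount them with $\theta<0$, but cannot do so through tail averages, quantiles, or trimming.

The worst case has a geometry of its own, with trees in the role of Euclidean spaces and max-divergences in the role of Bregman divergences. It would be interesting to classify the exceptional points in Theorem 13, and to decide whether they always form a set of codimension at least two.

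## Appendix

We use that any two distinct points of $\mathcal Y$ are joined by an arc, that is, an injective continuous path. Whenever two points $a\ne b$ have been chosen, we write $A=\ell(a,b)$ and $B=\ell(b,a)$.

### Proof of Proposition 3

A deterministic label or prediction is its own unique center, so (1) gives (2), with $n$ the noise and $v$ the variance. Conversely, (2) makes $y^*$ and $t^*$ the unique minimizers, with minimum values $v$ and $n$. Given (2), translation equivariance yields

$$
\rho_T\big[\rho_Y[\ell(T,Y)]\big]=\rho[\ell(T,y^*)]+v=n+\ell(t^*,y^*)+v,
$$

and the other order gives the same value. Hence, given (2), statements (1) and (3) are equivalent. ∎

### Proof of Proposition 4

After exponentiation, the first identity in (2) says that $\mathbb E\,k(\cdot,Y)$ is a positive multiple of some $k(\cdot,y^*)$. This holds for all $Y$ exactly when the first cone is convex. The second cone is treated in the same way.

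Suppose that $k(\cdot,y_0),\dots,k(\cdot,y_m)$ are linearly independent. The central prediction $y^*(p)$ for probabilities $p=(p_0,\dots,p_m)$ on these points is then injective in $p$. Its graph is closed, since $y=y^*(p)$ is equivalent to

$$
\sum_ip_i\,k(t,y_i)=k(t,y)\sum_ip_i\,k(y,y_i)\quad\text{for all }t.
$$

Write $\mathcal Y$ as a countable union of compact sets. Their preimages under $y^*$ are closed and cover the $m$-simplex, so one has interior by Baire's theorem. On that preimage $y^*$ is continuous, being a map with closed graph into a compact set. Invariance of domain gives $m\le d$. Expanding $k(\cdot,y)$ in a basis of at most $d+1$ functions gives the formula. ∎

### Proof of Lemma 5

Identify an arc in $\mathcal Y$ with $[0,1]$, and choose

$$
0<x<\min\{\ell(t,y):|t-y|\ge1/4\}.
$$

Put $s_0=0$. As long as $s_j\le3/4$, the intermediate value theorem provides $s_{j+1}\in(s_j,s_j+1/4)$ with $\ell(s_j,s_{j+1})=x$ if $j$ is even and $\ell(s_{j+1},s_j)=x$ if $j$ is odd. By uniform continuity, the steps are bounded below. The sequence therefore passes $3/4$, and its last two terms exceed $1/2$.

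Hence $\ell(s_0,s_j)\ne x$ for some odd $j$. The smallest such $j$ is at least $3$. The labels $s_{j-1},s_0$ and predictions $s_{j-2},s_j$ give the loss matrix

$$
\begin{pmatrix}x&x\\x&\ell(s_0,s_j)\end{pmatrix}.
$$

Subtracting $x$ gives the corner. ∎

### Proof of Lemma 6

Say that a risk measure is *locally max* if, for each $p\in(0,1)$, its two-point mean $M_p(x,x')$ equals $\max(x,x')$ whenever $|x-x'|$ is small enough. Define *locally min* likewise.

The measure $\rho$ is not locally min. Otherwise, for $Y$ uniform on two nearby points $a\ne b$, we would have $\rho[\ell(a,Y)]=\rho[\ell(b,Y)]=0$, contradicting uniqueness of $y^*$. If $\rho$ is locally max, the lemma holds with $\theta=\infty$. We assume from now on that it is neither.

The reflection $\rho^-[X]=-\rho[-X]$ is again a risk measure, and it too is neither locally max nor locally min. A matrix is consistent for $\rho$ exactly when its negative is consistent for $\rho^-$. By Lemma 5, we can choose $\tilde\rho\in\{\rho,\rho^-\}$ with a consistent corner whose entry $z$ is positive. We write $\tilde h_p$ for its two-point functions.

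**Step 1: the corner.** Put $w(p)=\tilde h_p(z)$. This function is nondecreasing, with $w(0)=0$ and $w(1)=z$. Equation (4) gives

$$
\tilde h_q(w(p))=w(pq). \tag{6}
$$

Suppose that $z_1=w(0+)>0$. Letting $p\downarrow0$ gives $\tilde h_q(z_1)=z_1$ for all $q>0$. By the Lipschitz property, $\tilde h_q$ is then the identity on $[0,z_1]$, so $\tilde\rho$ is locally max. Hence $w(0+)=0$.

Suppose that $p_1=\sup\{p:w(p)=0\}>0$. For each $q<1$ there is a $p$ with $w(p)>0$ and $pq<p_1$: take $p$ slightly above $p_1$, or $p=1$ if $p_1=1$. Then $\tilde h_q$ vanishes on $[0,w(p)]$, so $\tilde\rho$ is locally min. Hence $w(p)>0$ for all $p>0$.

Let $W(s)=w(e^s)$. For $s<s'\le0$, apply (6) and the Lipschitz property with $q=e^{s-s'}$ to get

$$
W(s)-W(2s-s')\le W(s')-W(s).
$$

So $W$ is monotone and midpoint convex, and therefore convex and continuous on $(-\infty,0)$. It is positive and tends to $0$ at $-\infty$, so it is strictly increasing. Consequently $w$ maps $[0,1/2]$ homeomorphically onto an interval $[0,\delta]$. Its inverse $u$ satisfies

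$$
u(\tilde h_q(x))=q\,u(x)\qquad(0\le x\le\delta,\ 0\le q\le1). \tag{7}
$$

For arguments in $[0,\delta]$, the two-point means of $\rho$ now have the following properties.

- **(a)** $M_q(x,x')$ is jointly continuous in $(q,x,x')$. It is strictly increasing in $q$ if $x<x'$ and strictly decreasing if $x>x'$.
- **(b)** Every difference $M_q(x,x')-M_q(\xi,\xi')$ is monotone in $q$.

Both properties survive reflection and translation, so it suffices to check them for $\tilde\rho$. Property (a) follows from (7). Property (b) is clear if the two pairs are ordered oppositely. If both are increasing, with gaps $e\ge e'$, then (7) and the Lipschitz property give

$$
\tilde h_{pq}(e)-\tilde h_{pq}(e')=\tilde h_q(\tilde h_p(e))-\tilde h_q(\tilde h_p(e'))\le\tilde h_p(e)-\tilde h_p(e'),
$$

which is the required monotonicity. If both are decreasing, replace $q$ by $1-q$.

**Step 2: a checkerboard.** Choose $a\ne b$ with $A,B\le\delta$. Let $t_q$ be the central label, and $n(q)$ the noise, when $T$ equals $b$ with probability $q$ and $a$ otherwise. Then $t_0=a$, $t_1=b$, and

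$$
\ell(t_q,y)=M_q\big(\ell(a,y),\ell(b,y)\big)-n(q). \tag{8}
$$

The points $t_q$ are distinct, because $\ell(t_q,a)-\ell(t_q,b)=M_q(0,B)-M_q(A,0)$ is strictly increasing. For $0<q<1$, taking $y=t_q,a,b$ in (8) shows that

$$
M_q\big(\ell(a,t_q),\ell(b,t_q)\big)=n(q)<\min\{M_q(0,B),M_q(A,0)\}.
$$

By monotonicity, $\ell(b,t_q)<B$ and $\ell(a,t_q)<A$. So (a) and (b) apply to (8) whenever $y$ is one of the points $t_r$.

Put $F_r(q)=\ell(t_q,t_r)\in[0,\delta]$. By (a), the functions $q\mapsto M_q(\ell(a,t_r),\ell(b,t_r))$ are uniformly equicontinuous. Their pointwise minimum is $n$, so the functions $F_r$ are uniformly equicontinuous as well.

For some $\eta>0$, infinitely many $r\in(0,1)$ satisfy $F_r(0)\ge\eta$ and $F_r(1)\ge\eta$. Choose two of them, $r<r'$, so close that $F=F_r$ and $G=F_{r'}$ are at most $\eta$ on $[r,r']$. Interchanging $a$ and $b$ if necessary, we may assume that $G(r)\ge F(r')$. By (b), $F-G$ is monotone. It is negative at $r$ and positive at $r'$, so

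$$
F>G\quad\text{on }[r',1]. \tag{9}
$$

We claim that there are $q\in[r,r']$ and $q'\in[r',1]$ with $F(q)=G(q')$ and $G(q)=F(q')$. If $G(r)=F(r')$, take $(q,q')=(r,r')$. Otherwise define, on the rectangle $[r,r']\times[r',1]$,

$$
\Phi=F(q)-G(q'),\qquad\Psi=G(q)-F(q')+\Lambda\,(r'-q)\,|\Phi|,
$$

with a constant $\Lambda$ to be chosen. On the four sides we have the following signs.

- At $q'=r'$, $\Phi=F(q)\ge0$.
- At $q'=1$, $\Phi\le\eta-\eta=0$.
- At $q=r'$, $\Psi=-F(q')\le0$.
- At $q=r$, $\Psi=G(r)-F(q')+\Lambda(r'-r)G(q')\ge0$ for large $\Lambda$. Indeed, $G(r)>F(q')$ for $q'$ near $r'$, and $G(q')$ is bounded away from zero on the rest of the side.

The Poincaré-Miranda theorem states that two continuous functions with these boundary signs have a common zero. This proves the claim.

The labels $t_q,t_{q'}$ and predictions $t_r,t_{r'}$ now give, after subtraction of $F(q)$, a checkerboard with $c=F(q')-G(q')$. By (9), $0<c\le\delta$. Negating this checkerboard, adding $c$, and swapping the rows reproduces it, so it is consistent for $\tilde\rho$ too.

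**Step 3: the exponential.** Rescale $u$ so that $u(c)=1$, and let $\omega:[0,1]\to[0,c]$ be its inverse. By (7), $\tilde h_p(c)=\omega(p)$. For $p<1/2$, the first equality in (4) applied to the checkerboard reads

$$
\omega\big(p+q(1-2p)\big)=\omega(p)+\tilde h_q\big(\omega(1-p)-\omega(p)\big).
$$

Given $x,x'\ge0$ with $x+x'<\omega(1/2)$, take $p=u(x)$ and $q=(u(x+x')-u(x))/(1-2p)$. The last term of the display then equals $x'$, so (7) gives $u(x')=q\,u(\omega(1-p)-\omega(p))$. Hence

$$
u(x+x')=u(x)+\kappa(x)\,u(x'),
$$

where $\kappa(x)>0$ depends only on $x$.

Interchanging $x$ and $x'$ shows that $(\kappa(x)-1)/u(x)$ is a constant $\lambda$ for small $x>0$. If $\lambda=0$, then $u$ is continuous and additive near $0$, hence linear. If $\lambda\ne0$, then $\log(1+\lambda u)$ is continuous and additive near $0$, so $u(x)=(e^{\theta x}-1)/\lambda$ for some $\theta\ne0$.

In both cases, (7) gives $\tilde h_p=h_p^\theta$ on an interval $[0,\delta']$ for all $p$, with $\theta$ finite. The reflection of $K_\theta$ is $K_{-\theta}$, so the lemma follows for $\rho$. ∎

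### Proof of Lemma 7

Fix $p\in(0,1)$ and let $z_*=\sup\{z:h_p=h_p^\theta\text{ on }[0,z]\}$. By Lemma 6, $z_*>0$. By continuity, $M_p(x,x')=M_p^\theta(x,x')$ whenever $0\le x'-x\le z_*$. It suffices to show that $z_*\ge\sup I$, since decreasing pairs are covered by using $1-p$.

Suppose instead that $\ell(e,b)>z_*$ for some $e,b\in\mathcal Y$. Let $\gamma$ be an arc from $b$ to $e$, and put

$$
s_0=\inf\{s:\ell(\gamma(s),b)>z_*\}.
$$

Then $0<s_0<1$ and $\ell(\gamma(s_0),b)=z_*$. Fix $t=\gamma(s_1)$, with $s_1<s_0$ so close to $s_0$ that $\epsilon_0=\ell(t,\gamma(s_0))$ and $z'=\ell(t,b)$ satisfy

$$
0<\epsilon_0<\min(\delta_{1/2},z_*/2),\qquad0\le z_*-z'<\min(\delta_{1/2},z_*/2).
$$

Now let $a=\gamma(s)$ with $s>s_0$ and $z=\ell(a,b)>z_*$, and put $\epsilon=\ell(t,a)$. For all such $s$ close enough to $s_0$,

$$
\epsilon<z',\qquad\max(\epsilon,z-z')<\delta_{1/2},\qquad z-M_{1/2}^\theta(\epsilon,0)<z_*.
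$$

The last inequality holds because $M_{1/2}^\theta(\epsilon_0,0)>0$. Consistency of the loss matrix for labels $t,a$ and predictions $a,b$ gives

$$
M_{1/2}\big(M_p(\epsilon,z'),\,h_p(z)\big)=M_p\big(M_{1/2}(\epsilon,0),\,M_{1/2}(z',z)\big).
$$

By the three inequalities and the Lipschitz property, every mean in this equation, except possibly $h_p(z)$, equals its counterpart under $K_\theta$. Since $K_\theta$ satisfies (4) for every matrix,

$$
M_{1/2}^\theta\big(M_p^\theta(\epsilon,z'),h_p(z)\big)=M_{1/2}^\theta\big(M_p^\theta(\epsilon,z'),h_p^\theta(z)\big).
$$

For finite $\theta$, strict monotonicity gives $h_p(z)=h_p^\theta(z)$. For $\theta=\infty$, the equation says $\max(z',h_p(z))=z$, and $z>z'$ gives the same conclusion.

By the definition of $s_0$ and the intermediate value theorem, these values of $z$ cover an interval immediately to the right of $z_*$. This contradicts the definition of $z_*$. ∎

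### Proof of Theorem 8

Take $\theta$ from Lemma 7. It is unique because $h_{1/2}^\theta(z)$ is strictly increasing in $\theta$ for $z>0$. The statement about unbounded losses follows from the main assertion by translation.

Let $X$ take values in $I$. If $\theta=\infty$, let $z=\max X$ and $p=\Pr(X=z)$. Monotonicity gives $z=h_p(z)\le\rho[X]\le z$, as required.

For finite $\theta$, we use induction on the number $m$ of values $x_1<\dots<x_m$ of $X$. Lemma 7 covers $m\le2$, so let $m\ge3$. Choose $a,b$ with $A=x_m$. Let $y_p$ be the central prediction, and $v(p)$ the variance, for probability $p$ on $b$ and $1-p$ on $a$. Then

$$
\ell(t,y_p)=M_p^\theta\big(\ell(t,a),\ell(t,b)\big)-v(p). \tag{10}
$$

The points $y_p$ are distinct, since $\ell(a,y_p)-\ell(b,y_p)$ is strictly increasing.

The function $v$ is continuous. On $(0,1)$ this holds because $v$ (if $\theta=0$) or $e^{\theta v}$ (otherwise) is an infimum or supremum of affine functions of $p$. At the endpoints it follows from $0\le v(p)\le\min\{M_p^\theta(0,A),M_p^\theta(B,0)\}$.

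So $\ell(a,y_p)$ runs continuously from $0$ to $x_m$, and there are $p_1<\dots<p_m$ with $\ell(a,y_{p_i})=x_i$. Let $Y=y_{p_i}$ with probability $\Pr(X=x_i)$. Then $\ell(a,Y)$ is distributed as $X$.

For $p<p'<p''$, write $p'$ as a convex combination of $p$ and $p''$ in (10), exponentiating first if $\theta\ne0$. This yields $s\in(0,1)$ and a constant $c$ such that, for all $t$,

$$
\ell(t,y_{p'})=M_s^\theta\big(\ell(t,y_p),\ell(t,y_{p''})\big)-c.
$$

Taking $t=y_{p'}$ shows that $c>0$. Hence

$$
\ell(t,y_{p'})<\max\{\ell(t,y_p),\ell(t,y_{p''})\}\quad\text{for all }t. \tag{11}
$$

With $t=b$ and $p''=1$, it follows that $\ell(b,y_p)$ is strictly decreasing in $p$.

Define $t_q$ and $n(q)$ as in (8), for the present $a$ and $b$. For $i=1,2$, the function $q\mapsto\ell(t_q,y_{p_i})-\ell(t_q,y_{p_{i+1}})$ is continuous by (8). It is negative at $0$ and positive at $1$, so it has a zero $q_i$. By (11), $q_1\ne q_2$. For $q\in\{q_1,q_2\}$, the variable $\ell(t_q,Y)$ has fewer than $m$ values, so $\rho$ and $K_\theta$ agree on it.

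Finally, (3) and (8), together with the Fubini property of $K_\theta$, give

$$
\begin{aligned}
M_q^\theta\big(\rho[\ell(a,Y)],\rho[\ell(b,Y)]\big)&=n(q)+\rho[\ell(t_q,Y)],\\
M_q^\theta\big(K_\theta[\ell(a,Y)],K_\theta[\ell(b,Y)]\big)&=n(q)+K_\theta[\ell(t_q,Y)].
\end{aligned}
$$

The left-hand sides are affine in $q$, after exponentiation if $\theta\ne0$. They agree at $q_1$ and $q_2$, and therefore also at $q=0$. This says that $\rho[X]=K_\theta[X]$. ∎

### Proof of Theorem 11

From here on we write $\varphi_y=\ell(\cdot,y)$. If $\ell$ is worst-case clean, any two points $a,b$ have a *center* $m$ and a *radius* $r\ge0$ with

$$
\max(\varphi_a,\varphi_b)=\varphi_m+r. \tag{12}
$$

For symmetric $\ell$, evaluating at $a$, $b$, and $m$ gives $r=\ell(a,m)=\ell(b,m)=A/2$.

Suppose that $\Delta=\ell(a,b)-\ell(t,a)-\ell(t,b)>0$ for some $t,a,b$, with $\ell(t,a)\le\ell(t,b)$. By (12), replacing $b$ by $m$ halves $\ell(a,b)$ and leaves $\Delta$ unchanged. Repeating this, always replacing the point farther from $t$, contradicts $\Delta\le\ell(a,b)$. So $\ell$ is a metric.

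Starting from $m_0=a$ and $m_A=b$, repeated bisection gives a point $m_s$ for each dyadic multiple $s\in[0,A]$ of $A$. By induction from (12),

$$
\ell(t,m_s)=\max\{\ell(t,a)-s,\ \ell(t,b)-A+s\}=e_t+|s-s_t|,
$$

where $e_t=(\ell(t,a)+\ell(t,b)-A)/2$ and $s_t=(\ell(t,a)-\ell(t,b)+A)/2\in[0,A]$. Apply the triangle inequality through $m_s$ and let $s\to s_t$:

$$
\ell(t,t')\le e_t+e_{t'}+|s_t-s_{t'}|=\max\{\ell(t,a)+\ell(t',b),\ \ell(t,b)+\ell(t',a)\}-\ell(a,b).
$$

This is the four-point condition. The space $(\mathcal Y,\ell)$ is connected, as a continuous image of $\mathcal Y$. A connected metric space satisfying the four-point condition is a real tree (Evans, 2008, Chapter 3).

Conversely, in a real tree the midpoint $m$ of $a$ and $b$ satisfies (12) with $r=A/2$, since the arc from any point to the farther of $a,b$ passes through $m$. Given a finite set $S$, take $a,b\in S$ at maximal distance. For $y\in S$, equation (12) gives $\ell(y,m)\le r$, so $\varphi_y\le\varphi_m+r$. Thus $\max_{y\in S}\varphi_y=\varphi_m+r$. By symmetry, both identities in (2) hold. ∎

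### Proof of Theorem 12

Under the triangle inequality,

$$
\ell(y',y)=\sup_t\big(\varphi_y(t)-\varphi_{y'}(t)\big), \tag{13}
$$

so $\preceq$ is the pointwise order of the functions $\varphi_y+r$. Interchanging the arguments of $\ell$ and negating all radii reverses this order. It therefore suffices to treat predictions and joins; labels and meets follow by interchanging the arguments.

If $(m,v)$ is the join of finitely many balls $(y_i,0)$, then $\max_i\ell(t,y_i)\le s$ is equivalent to $\ell(t,m)+v\le s$, for all $t$ and $s$. This gives (2) and proves sufficiency. Now let $\ell$ be locally proper and worst-case clean, and fix $a\ne b$.

**Step 1: the triangle inequality.** Put $b_0=b$, and let $b_{j+1}$ and $r_j$ be the center and radius of $a,b_j$. Evaluating (12) at $a$ gives $\ell(a,b_{j+1})+r_j=\ell(a,b_j)$, so $\sum_jr_j\le A$. Evaluating it at $b_{j+1}$ gives $\ell(b_{j+1},a)\le r_j\to0$, so $b_j\to a$.

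Since $\varphi_{b_j}\le\varphi_{b_{j+1}}+r_j$, we have $\varphi_b\le\varphi_{b_j}+A$ for all $j$. In the limit, $\varphi_b\le\varphi_a+\ell(a,b)$.

It follows that $\bar\ell(y,y')=\ell(y,y')+\ell(y',y)$ is a metric. By local properness, it induces the topology of $\mathcal Y$.

**Step 2: unequal radii.** Joins exist if every function $\psi_c=\max(\varphi_a,\varphi_b+c)$ equals some $\varphi_m$ plus a constant. For $c\le-A$ and $c\ge B$, this follows from Step 1.

On $[-A,B]$, put $P(c)=\inf\psi_c$ and $Q(c)=c-P(c)$. Both are continuous and nondecreasing, and $P(-A)=0$. Let $C$ be the set of $c\in[-A,B]$ for which there is a point $m_c$ with

$$
\varphi_{m_c}=\psi_c-P(c)=\max\big(\varphi_a-P(c),\ \varphi_b+Q(c)\big).
$$

The set $C$ contains both endpoints. We must show that it is the whole interval.

For $c<c'$ in $C$, equation (13) gives

$$
\ell(m_c,m_{c'})=Q(c')-Q(c),\qquad\ell(m_{c'},m_c)=P(c')-P(c), \tag{14}
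$$

with the suprema attained at $a$ and $b$, respectively. Hence $\bar\ell(m_c,m_{c'})=c'-c$. The two points are thus distinct, and both differences in (14) are positive. Moreover,

$$
\max(\varphi_{m_c},\varphi_{m_{c'}})=\psi_{P(c)+Q(c')}-P(c).
$$

Taking the center of $m_c$ and $m_{c'}$ therefore shows that

$$
P(c)+Q(c')\in C\cap(c,c'). \tag{15}
$$

Next, $C$ is open in $[-A,B]$. Let $c_0\in C$. For small $\eta$, the points $m_c$ with $|c-c_0|\le\eta$ lie in a compact set, so $C\cap[c_0-\eta,c_0+\eta]$ is closed. By (15) it has no gaps, so it is an interval. By the convergence of repeated centers in Step 1, $c_0$ is a limit of points of $C$ from each side available in $[-A,B]$. This proves openness.

Suppose that $c_1$ is the smallest point of $[-A,B]$ outside $C$. Repeated centers with $a=m_{-A}$ give the sequence $B,Q(B),Q(Q(B)),\dots$ in $C$, which tends to $-A$. So some $c'\in C$ satisfies $Q(c')<c_1<c'$.

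By openness, $C$ meets $(c_1,c')$, and (14) then gives $Q(c')>Q(c_1)$. Consequently,

$$
P(-A)+Q(c')<c_1<P(c_1)+Q(c').
$$

Thus $P(c)+Q(c')=c_1$ for some $c\in(-A,c_1)\subseteq C$. By (15), $c_1\in C$, a contradiction. ∎

### Proof of Theorem 13

For a finite set $S\subset\mathcal Y$ and $c\in\mathbb R^S$, the preceding proof provides a point $J_S(c)$ and a number $R_S(c)$ with

$$
\max_{s\in S}(\varphi_s+c_s)=\varphi_{J_S(c)}+R_S(c).
$$

By (13), $\bar\ell(y,y')$ is the supremum minus the infimum of $\varphi_y-\varphi_{y'}$. Hence $J_S$ is well defined and continuous.

Let $\mathcal B\subset\mathcal Y$ be any closed Euclidean ball, of radius $2\eta$. It suffices to find a nonempty open subset of $\mathcal B$ on which (5) holds. Take a finite $\epsilon$-net $S$ of $\mathcal B$ for $\bar\ell$, and put

$$
\pi(y)=J_S\big((-\ell(y,s))_{s\in S}\big).
$$

For $y\in\mathcal B$, the triangle inequality gives

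$$
\varphi_y-\epsilon\le\max_{s\in S}\big(\varphi_s-\ell(y,s)\big)\le\varphi_y,
$$

so $\bar\ell(\pi(y),y)\le\epsilon$. Since $\mathcal B$ is compact and $\bar\ell$ induces the Euclidean topology, a small enough $\epsilon$ ensures $\|\pi(y)-y\|\le\eta$ on $\mathcal B$.

Let $\mathcal B'$ be the concentric ball of radius $\eta$. For $z\in\mathcal B'$, the continuous map $y\mapsto z+y-\pi(y)$ sends $\mathcal B$ to itself. Brouwer's fixed-point theorem shows that $\pi(\mathcal B)\supseteq\mathcal B'$.

For nonempty $E\subseteq S$, let $\Omega_E$ consist of those $c\in\mathbb R^E$ with sum zero for which each function $\varphi_s+c_s$ strictly exceeds all the others at some point $t_s$. This is an open subset of a space of dimension $|E|-1$. It is a countable union of closed balls, on each of which one fixed choice of the points $t_s$ works.

Removing redundant terms from a maximum shows that the sets $J_E(\Omega_E)$ cover $\mathcal B'$. By Baire's theorem, the image $J_E(\mathcal W)$ of one of these closed balls $\mathcal W$ contains a nonempty open set $U\subseteq\mathcal B'$. For $c\in\mathcal W$,

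$$
\ell(t_s,J_E(c))+R_E(c)=\ell(t_s,s)+c_s\qquad(s\in E).
$$

So $J_E(c)$ determines $c$, and invariance of domain gives $|E|\le d+1$.

For $y=J_E(c)\in U$ with $c\in\mathcal W$, put $g_s(y)=c_s-R_E(c)$. Then $\varphi_y=\max_{s\in E}(\varphi_s+g_s(y))$. For $y,y'\in U$, the difference $\varphi_y-\varphi_{y'}$ is at most $\max_s(g_s(y)-g_s(y'))$, and it equals $g_s(y)-g_s(y')$ at $t_s$. Now (13) gives (5) on $U$.

If $d=1$ and $a<b$, the continuous path $c\mapsto m_c$ covers $[a,b]$. By (14), the loss is therefore additive along the line in each direction. So there are an increasing $g_0$ and a decreasing $g_1$ with $\ell(t,y)=g_0(y)-g_0(t)$ for $t\le y$ and $\ell(t,y)=g_1(y)-g_1(t)$ for $t\ge y$. This is (5). ∎

### Proof of Proposition 14

The coordinates of $G(y)$ sum to zero, and $G_j(y)-G_{j+d}(y)=y_j$. Hence $\ell(t,y)\ge\|y-t\|_\infty/(4d)$, so $\ell$ is a locally proper loss. The triangle inequality is immediate.

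The map $(y,r)\mapsto G(y)+r\mathbf 1$ identifies the formal balls with

$$
L=\{x\in\mathbb R^{2d}:\min(x_j,x_{j+d})\text{ is the same for all }j\le d\},
$$

ordered coordinatewise. The set $L$ is closed under coordinatewise minima. Also, every $x\in\mathbb R^{2d}$ has a least upper bound in $L$, namely $\max(x,c\mathbf 1)$ with $c=\max_j\min(x_j,x_{j+d})$. So $L$ is a lattice, and Theorem 12 applies.

Let $d\ge2$, and suppose that (5) holds on an open neighborhood $U$ of $0$. Then $g$ is continuous, and $(y,r)\mapsto g(y)+r\mathbf 1$ is a continuous order embedding of $U\times\mathbb R$ into $\mathbb R^{d+1}$. By invariance of domain, its image contains a box around the image of $(0,0)$. Near $(0,0)$ it therefore sends joins and meets to coordinatewise maxima and minima, which satisfy the distributive law.

But for every $\epsilon>0$, the elements $x=\epsilon\mathbf e_1$, $x'=\epsilon\mathbf e_{1+d}$, and $x''=\epsilon\mathbf e_2$ of $L$ satisfy $x\vee x'=\epsilon\mathbf 1$. Hence

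$$
x''\wedge(x\vee x')=x''\ne0=(x''\wedge x)\vee(x''\wedge x'),
$$

a contradiction. ∎

### Proof of Proposition 15

The proof of Proposition 3 uses no topology. Let $Y$ be uniform on $a\ne b$, with central prediction $m$ and variance $v$, and write $h=h_{1/2}$. By (2),

$$
\ell(a,m)+v=h(A),\qquad\ell(b,m)+v=h(B).
$$

If $m=b$, then $A+h(B)=h(A)\le A$, so $h(B)=0$ and $h(A)=A$. Then $h$ vanishes on $[0,B]$ and is the identity on $[0,A]$, which is impossible. So $m\ne b$, and likewise $m\ne a$. It follows that

$$
M_{1/2}\big(\ell(m,a),\ell(m,b)\big)=v<M_{1/2}(B,0).
$$

Monotonicity gives $0<\ell(m,a)<B$. Since $B$ was an arbitrary positive value of $\ell$, there is no smallest one. ∎
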